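# No Independent Prior Improves the Laplace Trade-off in the k-armed Bernoulli Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplace sampling method acts greedily with respect to one particular optimistic prior. We prove a lower bound for greedy sampling under *arbitrary* independent priors, which may depend on the arm and on the horizon $T$. Rewards are Bernoulli and ties are broken in a fixed order. There are absolute constants $c,C>0$ with the following property. If the regret is at most $kR$ on instances with gap $c$, where $1\le R\le T/(Ck)$, then for every $\Delta\le c$ it is at least $c^2T\Delta e^{-CR\Delta}$ on some instance with gap $\Delta$. When $R$ exceeds a constant multiple of $\ln T$ and $\Delta\ge1/R$, the Laplace method matches this curve, up to the constants and an additive $kR$. It follows that no such method has $O(\ln T)$ regret on every instance, and that the best regret guarantee of the form $Kk/\Delta$ has $K=\Theta((T/k)^{1/3})$ for large $T/k$.

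## 1. Statement of Problem and Background

We consider $k\ge2$ arms and $T\ge k$ trials. Arm $i$ pays 1 with probability $\mu_i$ and 0 otherwise. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i$ be the number of trials given to arm $i$. The *regret* is $\sum_i\Delta_i\,\mathbb E T_i$. The *gap* of an instance is its smallest positive $\Delta_i$.

The Laplace method of Strehl (n.d.) samples the arm with the largest value of $(z+s)/(z+n)$, where $s$ is the arm's total reward in $n$ samples. This estimate is a posterior mean under an optimistic prior. Strehl proved a probably approximately optimal (PAO) guarantee for it. His experiments showed that it does well when $z$ is tuned to the instance and worse when $z$ is too small or too large, and he proposed average-case analysis as a way to explain its good performance.

The Laplace priors form a one-parameter family. A richer prior, perhaps with structure at many scales, might adapt to the gap and remove the need for tuning. We show that this is impossible for priors that are independent across arms.

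### 1.1. Known Work and Results

Interval estimation does adapt to the gap. UCB1, a rule of the same type as the $\gamma$-IE strategy of Fong (1995), has regret $O(\sum_{i:\Delta_i>0}\ln T/\Delta_i)$ (Auer et al., 2002). For fixed $k$, MOSS combines $O(\ln T)$ regret on each instance with $O(\sqrt T)$ regret in the worst case (Audibert & Bubeck, 2009).

The closest earlier work is by Zhou et al. (2026). For the estimates $(s+\alpha)/(n+\beta)$, they derive asymptotic regret envelopes with two terms. One grows with the regularization, and the other is linear in $T$ and decays exponentially with the regularization. Thus the shape of the trade-off is known for Beta priors. Bonuses of order $1/n$ are also analyzed by Simchi-Levi et al. (2022) and Lee and Oh (2025). Kolter and Ng (2009) show that a fixed bonus decaying faster than $n^{-1/2}$ can fail to learn.

Banihashem et al. (2023) prove a failure probability of $e^{-O(\eta)}$ for estimates that stay within $\sqrt{\eta/n}$ of the sample mean, and they apply this to Beta priors. They also treat general priors, under the assumption that the true means are drawn from the prior.

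Our lower bound assumes no parametric form, no closeness to the sample mean, and no relation between the prior and the true means. The use of running minima and ruin estimates to study greedy rules is taken from earlier work, including Bayati et al. (2020) and Zhou et al. (2026). Proposition 1 is a short version of that argument, included as a benchmark. The new results are Propositions 2 and 3, Theorem 4, and Corollary 5.

## 2. Posterior-Mean Sampling Methods

The *state* of an arm is the pair $\sigma=(s,f)$ of its successes and failures. Its size is $|\sigma|=s+f$ and its sample mean is $\hat\mu(\sigma)=s/|\sigma|$. A *prior* is a nonzero measure $\pi$ on $(0,1)$ with $\int p(1-p)\,d\pi<\infty$. For real $s,f\ge1$, the posterior is proportional to $p^s(1-p)^f\,d\pi$, and its mean is

$$m(s,f)=\frac{\int p^{s+1}(1-p)^f\,d\pi}{\int p^s(1-p)^f\,d\pi}.$$

Reweighting a distribution by an increasing function cannot lower its mean. Hence $m$ is nondecreasing in $s$ and nonincreasing in $f$.

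A *posterior-mean method* fixes a prior $\pi_i$ for each arm before sampling starts. On each trial it samples the arm with the largest estimate $m_i$, and ties go to the lowest-numbered arm. At states with $s=0$ or $f=0$, the estimates may be arbitrary fixed real numbers. All these choices may depend on $k$ and $T$.

This definition covers every probability prior on $[0,1]$ that is not concentrated on $\{0,1\}$. The Laplace method is the case $d\pi=p^{z-1}(1-p)^{-1}dp$.

### 2.1. Basic Theoretical Properties

We begin with what the Laplace method achieves.

**Proposition 1**

*On an instance with gap $\Delta$, the Laplace method with $z>0$ has regret at most*
$$2k(z+1)+T(\Delta+2/z)e^{-z\Delta/2}.$$

*Proof.* Draw an infinite reward sequence for each arm in advance. Let $q=1-\mu^*$. An arm with $F_n$ failures in $n$ samples has estimate $1-F_n/(z+n)$. For one optimal arm, put $Y=\sup_n\,(F_n/(z+n)-q)_+$.

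If $q=0$ then $Y=0$. Otherwise fix $y>0$ and let $t=\ln(1+y/q)$, so that $t(q+y)\ge y$. Since $\mathbb Ee^{tF_1}=1+y\le e^{t(q+y)}$, the process $e^{t(F_n-n(q+y))}$ is a supermartingale. Its maximal inequality gives $P(Y>y)\le e^{-tz(q+y)}\le e^{-zy}$.

For a suboptimal arm $i$, let $\nu$ be the first $n$ at which its failures exceed $(q+\Delta_i/2)(z+n)$. Wald's identity, applied to truncations of $\nu$, gives $\mathbb E\nu\le2(z+1)/\Delta_i$. If $Y\le\Delta_i/2$, then $T_i\le\nu$. These trials therefore contribute at most $2k(z+1)$ to the regret.

Any other suboptimal trial costs less than $2Y$ and requires $Y>\Delta/2$. Finally, $\mathbb E[2Y;\,Y>\Delta/2]\le(\Delta+2/z)e^{-z\Delta/2}$. $\square$

Two obstacles stand in the way of a matching lower bound. The first is that a greedy rule uses only the order of its estimates. The estimates might all be far from the true means, and extremely close to each other, while still ranking the arms as confidence bounds would. The next proposition will exclude this.

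We argue along sequences. Every object may vary along a sequence unless it is declared fixed, and inequalities are understood to hold from some term onward.

**Proposition 2**

*Fix $0<\kappa<b<x_0<x_1<x_2<1$. There is no sequence of priors, levels $0<\theta_0<\theta_1<\theta_2<\theta_3\le b-\kappa$, and states with all of the following properties.*

1. *For $l\in\{0,2\}$, $m(\sigma_l)\ge\theta_l$ and $m(\sigma_l+(j_l,0))\le\theta_{l+1}$, for integers $j_l\to\infty$.*
2. *For $l\in\{1,2\}$, $m(\tau_l)\ge\theta_l$ and $\hat\mu(\tau_l)\to x_l$.*
3. *For $l\in\{0,1,2\}$, $m(\omega_l)\le\theta_l$ and $\hat\mu(\omega_l)\to x_l$.*
4. *For all the indices above, $|\sigma_l|+j_l=o(|\tau_{l'}|)$ and $|\tau_l|=o(|\omega_{l'}|)$.*

*Proof.* Suppose such a sequence exists. Define
$$w_p(s,f)=\Big(\frac p{\theta_0}\Big)^s\Big(\frac{1-p}{1-\theta_0}\Big)^f,\qquad \Phi=\ln\int_{p>b}w_p\,d\pi,\qquad \Psi=\ln\int_{p\le b}w_p\,d\pi .$$
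The prior has mass on $(0,b]$, because $m(\omega_0)<b$. Let $q=e^{\Phi-\Psi}$ be the posterior odds of $\{p>b\}$. Let $a$ and $\bar a$ be the posterior means conditional on $p\le b$ and on $p>b$. Then $m-a=q(\bar a-m)$, read as zero if $q=0$. Consequently
$$0\le m-a\le q,\qquad\text{and}\qquad m-a\ge\kappa q\ \text{ whenever }m\le b-\kappa.\tag{1}$$

Additional data with sample mean at least $b$ have a likelihood that increases on $(0,b]$, so they cannot decrease $a$. Each state $\tau_l$, and each state $\sigma_l+(t,0)$ with $0\le t\le j_l$, can be extended to $\omega_0$ by such data. Hence $a\le\theta_0$ at all of these states. Writing $d_l=\theta_l-\theta_0$, we obtain
$$q(\tau_l)\ge d_l>0\qquad(l=1,2).\tag{2}$$
In particular, $\Phi$ is finite.

*The odds at the early states are small.* One more success multiplies $q$ by $\bar a/a$. This is at least $b/\theta_0$ at the states $\sigma_l+(t,0)$. Thus, by (1) and the monotonicity of $a$,
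$$\kappa(b/\theta_0)^{j_l}q(\sigma_l)\le\theta_{l+1}-a(\sigma_l)\le\theta_{l+1}-\theta_l+q(\sigma_l).$$
Since $\theta_0(b/\theta_0)^{j_l}\to\infty$, this gives $q(\sigma_l)=o(\theta_0(\theta_{l+1}-\theta_l))$.

For $l=2$, we conclude that $\theta_2\le\theta_0+q(\sigma_2)=(1+o(1))\theta_0$. For $l=0$, writing $\sigma=\sigma_0$, we have $q(\sigma)=o(\theta_0d_1)$ and $a(\sigma)\ge\theta_0-q(\sigma)$. Since $a(\omega_l)\ge a(\sigma)$, (1) also gives
$$q(\omega_l)\le2d_l/\kappa\qquad(l=1,2).\tag{3}$$

*The function $\Psi$ changes slowly.* Conditional on $p\le b$, the posterior at $\sigma$ has mean $(1-o(1))\theta_0$ and second moment $a(\sigma)\,a(\sigma+(1,0))\le\theta_0^2$. So at least half of its mass lies where $p/\theta_0=1+o(1)$. Therefore
$$\Psi(\tau_l)\ge\Psi(\sigma)-o(|\tau_l|).$$

Now put $n=|\omega_l|$ and $p_1=(1+1/n)\theta_2$. By Markov's inequality, the conditional posterior at $\omega_l$ gives $(0,p_1]$ probability at least $1/(n+1)$. On this interval, $w_p(\omega_l-\sigma)\le w_{p_1}(\omega_l-\sigma)=e^{o(n)}$. Therefore
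$$\Psi(\omega_l)\le\Psi(\sigma)+o(|\omega_l|).$$

Let $D_l=\ln(d_l/q(\sigma))\ge0$. Combining the last two displays with (2) and (3) gives, for $l=1,2$,
$$\Phi(\tau_l)-\Phi(\sigma)\ge D_l-o(|\tau_l|),\qquad \Phi(\omega_l)-\Phi(\sigma)\le D_l+o(|\omega_l|).\tag{4}$$

*Convexity gives a contradiction.* Put $\Lambda=\ln(1/\theta_0)$, which is bounded away from zero. The function $\Phi$ is convex. Its derivative in $s$ lies between $\ln(b/\theta_0)$ and $\Lambda$, so it is $\Theta(\Lambda)$ everywhere.

On the segment from $\sigma$ to $\omega_l$, take the point with $u$ more failures than $\sigma$. Let $g_l(u)$ be the value of $\Phi-\Phi(\sigma)$ there. Let $u_l$ and $v_l$ be the numbers of failures in $\tau_l-\sigma$ and $\omega_l-\sigma$. The point with parameter $u_l$ differs from $\tau_l$ by $o(u_l)$ successes. Since $g_l(u)/u$ is nondecreasing, (4) implies
$$\frac{D_l}{u_l}-o(\Lambda)\le\frac{g_l(u)}u\le\frac{D_l}{v_l}+o(\Lambda)\qquad(u_l\le u\le v_l).$$
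As $u_l=o(v_l)$, it follows that $D_l/u_l=o(\Lambda)$. Hence $g_l(u)=o(\Lambda u)$ throughout this range.

Take $u=\max(u_1,u_2)$. The points on the two segments have the same number of failures, but the second has $\Omega(u)$ more successes because $x_2>x_1$. Thus $g_2(u)-g_1(u)=\Omega(\Lambda u)$, a contradiction. $\square$

The second obstacle is that a reasonably accurate posterior mean might imitate a confidence bound. Such a bound tolerates a small deficit in the sample mean at first, and becomes stricter as data accumulate. The next proposition finds a level at which a posterior mean cannot do this. Write $\langle\xi\rangle=(\xi,1-\xi)$.

**Proposition 3**

*Suppose the posterior at $\sigma$ gives $[0.2,0.8]$ probability at least $1/3$. Let $\Delta>0$ be sufficiently small and $H=N\Delta^2$ sufficiently large, where both thresholds are absolute. Then there is $\theta\in[0.19,0.81]$ such that, for all $\xi\in[0.05,0.95]$ and $n\ge N$,*
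$$m(\sigma+N\langle\xi-3\Delta\rangle)\ge\theta\quad\Longrightarrow\quad m(\sigma+n\langle\xi\rangle)>\theta .$$

*Proof.* Let $\rho$ be the posterior at $\sigma$, and let $\lambda(p)=\ln(p/(1-p))$. For integers $j$, define the cells $J_j=\{p:j\Delta\le\lambda(p)<(j+1)\Delta\}$. Choose $j^*$ to maximize $\rho(J_j)e^{-H|j|}$, and put $J=J_{j^*}$. Then
$$\rho(J_{j^*+t})\le e^{Ht}\rho(J)\qquad(t\ge0).\tag{5}$$
Some cell with $|j|\le(\ln4)/\Delta+1$ has mass at least $\Delta/12$. Comparing with it gives
$$|j^*|\Delta\le\ln4+\Delta+\Delta\ln(12/\Delta)/H.$$
Define $\theta$ by $\lambda(\theta)=(j^*+2)\Delta$. For small $\Delta$ it lies in $[0.19,0.81]$.

For $p\ne\theta$, put
$$u(p)=\frac{\lambda(p)-\lambda(\theta)}\Delta,\qquad \chi(p)=\frac{\ln(1-\theta)-\ln(1-p)}{\lambda(p)-\lambda(\theta)}.$$
By the mean value theorem, $\chi(p)$ lies strictly between $p$ and $\theta$. For data $n\langle\xi\rangle$, the likelihood ratio of $p$ to $\theta$ is $e^{n\Delta u(\xi-\chi)}$. The premise of the implication therefore says that the signed measure
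$$dW=(p-\theta)\,e^{N\Delta u(\xi-3\Delta-\chi)}\,d\rho$$
has nonnegative total mass. The conclusion says that $\int E\,dW>0$, where
$$E=\exp\{3Hu+(n-N)\Delta u(\xi-\chi)\}.$$

Let $y=(\xi-\theta)_+/\Delta$ and $F=\{p>\theta:\chi(p)>\xi\}$. We compare $W(J)$ with $W(F)$.

On $J$ we have $-2\le u<-1$ and $\Delta/7\le\theta-p\le\Delta/2$. Hence $\xi-\chi\le\Delta(y+1/2)$. The exponent in $dW$ is then at least $H|u|(5/2-y)\ge H(5/2-2y)$, so
$$-W(J)\ge\tfrac\Delta7\,\rho(J)\,e^{H(5/2-2y)}.$$

On $F$ we have $\Delta y\le p-\theta\le\Delta u/4$, so $u\ge4y$. The exponent is at most $-3Hu\le-2Hy-\frac52Hu$. Summing over the cells $t\le u<t+1$ and using (5),
$$W(F)\le\tfrac\Delta4\,\rho(J)\,e^{H(2-2y)}\sum_{t\ge0}(t+1)e^{-3Ht/2}\le\tfrac12|W(J)|$$
for large $H$.

If $\xi\le\theta$, then $F=(\theta,1)$ and $W$ has negative total mass, so the premise fails. Suppose instead that $\xi>\theta$. Then $E\le1$ on $(0,\theta)$, $E\le e^{-3H}$ on $J$, and $E\ge1$ on $(\theta,1)\setminus F$. Under the premise,
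$$\int E\,dW\ge\int(E-1)\,dW\ge(1-e^{-3H})|W(J)|-W(F)>0.\qquad\square$$

### 2.2. The Lower Bound

Finitely many instances suffice for each gap. Let $G=\{0.10,0.11,\dots,0.90\}$. For $0<\Delta\le0.01$, let $X_\Delta$ consist of $G$ and the points $0.1+j\Delta$ in $[0.1,0.9]$, for integers $j$. The family $\mathcal F_\Delta$ contains the following instances for each $x\in X_\Delta$:

- one arm has mean $x+\Delta$ and the others have mean $x$;
- one arm has mean $x$ and the others have mean $x-\Delta$.

The proof of the theorem turns good performance on these instances into constraints on one arm's estimate. Proposition 2 shows that this estimate must be roughly accurate, and Proposition 3 then shows that the constraints conflict.

**Theorem 4**

*There are absolute constants $c\in(0,0.01]$ and $C\ge1/c$ with the following property. Let $1\le R\le T/(Ck)$, and suppose a posterior-mean method has regret at most $kR$ on every instance in $\mathcal F_c$. Then for every $\Delta\in(0,c]$ there is an instance in $\mathcal F_\Delta$ on which*
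$$P(\text{at least }cT\text{ trials go to suboptimal arms})\ge c\,e^{-CR\Delta}.$$
*In particular, the regret on that instance is at least $c^2T\Delta e^{-CR\Delta}$.*

*Proof.* If not, there is a sequence of counterexamples with $c\to0$ and $C=c^{-3}$. In each of them, the displayed probability is less than $e^{-L}$ on all of $\mathcal F_\Delta$, where $L=\ln(1/c)+R\Delta/c^3$. Set
$$T'=\lfloor T/2\rfloor,\qquad r=\frac R{c^2},\qquad N=\Big\lceil\frac{L}{\Delta^2\sqrt{\ln(1/c)}}\Big\rceil,\qquad H=N\Delta^2.$$
Since $r\Delta\le cL$, we have
$$H\to\infty,\qquad H=o(L),\qquad r=o(N\Delta),\qquad r\le cT.\tag{6}$$
All error terms below are uniform in $x\in X_\Delta$.

*Step 1: crossing times.* Draw each arm's rewards in advance. When arm $k$ has mean $x$, let $M$ be the minimum of its estimates after $0,\dots,T'-1$ samples. Let $\theta_x$ be a median of $M$.

Consider the 81 instances in which arm $k$ has mean $x\in G$ and the others have mean $x-c$. On each, the expected number of suboptimal trials is at most $kR/c$. By averaging, some arm $i<k$ has $\mathbb ET_i\le162R/c$ on all 81. Fix this arm and write $m=m_i$.

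Let $\nu_x$ be the first number of samples at which the estimate of arm $i$ is strictly below $\theta_x$. It depends only on that arm's rewards, so it is independent of $M$. Write $P_y$ for the law of these rewards when their mean is $y$.

First give arm $i$ mean $x+\Delta$ and the others mean $x$. Suppose $M\ge\theta_x$ and $\nu_x\le T'$. Then arm $i$ cannot receive more than $T'$ samples until arm $k$ has received $T'$. So at least $T'\ge cT$ trials are suboptimal, and
$$P_{x+\Delta}(\nu_x\le T')\le2e^{-L}.\tag{7}$$

Next give arm $k$ mean $x$ and the others mean $x-d$. Suppose $M\le\theta_x$ and $T_k\ge T'$. Then arm $k$ is chosen at some trial when its estimate is at most $\theta_x$. It loses ties, so the estimate of arm $i$ is below $\theta_x$ at that trial, and $T_i\ge\nu_x$. Hence
$$\tfrac12P_{x-d}(\nu_x>t)\le P(T_i>t)+P(T_k<T').$$
For $d=\Delta$ and $t=cT$, the right side is at most $2e^{-L}$. For $d=c$, $t=r$ and $x\in G$, Markov's inequality bounds it by $162c+2c^2$. Thus
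$$P_{x-\Delta}(\nu_x\le cT)\to1,\qquad\text{and}\qquad P_{x-c}(\nu_x\le r)\to1\ \text{ for }x\in G.\tag{8}$$

Finally, we use the standard inequality $P(A)\ln(1/Q(A))\le\mathrm{KL}(P\Vert Q)+\ln2$ (see Garivier et al., 2019). For $\Delta\le d=o(1)$, the divergence between $n$ samples with means $x-d$ and $x+\Delta$ is $O(nd^2)$. By (6) and (7),
$$P_{x-d}(\nu_x\le n)\to0\qquad\text{if }n\le T'\text{ and }nd^2=O(H).\tag{9}$$

*Step 2: constraints on the estimate.* We claim the following. In (c) and (d), the size of the state is an integer, but its coordinates may be real.

- **(a)** For each $x\in X_\Delta$ there is a state $\omega_x$ with $2N\le|\omega_x|\le cT$, sample mean in $[x-2\Delta,x]$, and $m(\omega_x)<\theta_x$.
- **(b)** For each $x\in G$ there is a state with size tending to infinity but at most $r$, sample mean in $[x-2c,x]$, and estimate below $\theta_x$.
- **(c)** If $|\tau|\to\infty$, $|\tau|\le T'$ and $\hat\mu(\tau)\in[x+\Delta,0.95]$, then $m(\tau)\ge\theta_x$.
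- **(d)** If $N\le|\tau|\le2N$ and $\hat\mu(\tau)\in[x-7\Delta,0.95]$, then $m(\tau)\ge\theta_x$.

For (a) and (b), work under $P_{x-d}$ with $d=\Delta$ and $d=c$, respectively. By (8) and (9), with probability tending to one, $\nu_x$ is at least $2H/d^2$ and at most the stated upper bound. By the maximal form of Hoeffding's inequality, all sample means from time $2H/d^2$ onward are within $d$ of $x-d$, except with probability $2e^{-4H}$. The state at time $\nu_x$ on any outcome with these properties is the required state.

For (c) and (d), suppose $\tau=(s,f)$ has size $n$ and $m(\tau)<\theta_x$. By monotonicity, $\nu_x\le n$ whenever the number of successes in $n$ samples lies in $[1,s]$. In case (c), this has probability at least $1/2-o(1)$ under $P_{x+\Delta}$, contradicting (7). In case (d), it has probability tending to one under $P_{x-8\Delta}$, because $n\Delta^2\to\infty$. This contradicts (9), since $2N\le T'$ by (a).

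By (a) and (c), the levels $\theta_x$ for $x\in G$ lie in $(0,1)$ and are strictly increasing in $x$.

Let $x<x'$ be adjacent points of $G$. Take the state $(s,f)$ that (b) gives for $x'$, and let $j=\lfloor(s+f)/200\rfloor$, so $j\to\infty$. By (c), $m(s-j,f+j)\ge\theta_x$. Monotonicity then gives
$$\theta_x\le m\le\theta_{x'}\quad\text{throughout the square }[s-j,s]\times[f,f+j].\tag{10}$$
All states in this square have size at most $2r$.

*Step 3: the levels are roughly accurate.* We show that
$$\theta_{0.1}<0.15,\qquad\theta_{0.49}>0.44,\qquad\theta_{0.5}<0.55,\qquad\theta_{0.9}>0.85.\tag{11}$$

Suppose $\theta_x\le x-0.05$ along a subsequence, where $x\in\{0.49,0.9\}$. Apply Proposition 2 with $\kappa=0.01$, $b=x-0.04$, points $x_l=x-(3-l)/100$, and levels $\theta_{x_l}$ for $l=0,\dots,3$. The squares (10) give property 1. By (c), states of size $\lceil\sqrt{rN}\rceil$ and sample mean $x_l+\Delta$ give property 2. The states $\omega_{x_l}$ give property 3. Property 4 holds because $r=o(N)$. This is a contradiction.

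Suppose instead that $\theta_x\ge x+0.05$ along a subsequence, where $x\in\{0.1,0.5\}$. Reflect the prior by $p\mapsto1-p$. The reflected estimate is $\tilde m(s,f)=1-m(f,s)$. Put $y_l=x+(3-l)/100$. Apply Proposition 2 to $\tilde m$ with $\kappa=0.01$, $b=0.96-x$, points $1-y_l$, and levels $1-\theta_{y_l}$.

The reflected squares give property 1. This time the reflections of the states $\omega_{y_l}$ give property 2. By (c), the reflections of the states of size $T'$ and sample mean $y_l+\Delta$ give property 3. Property 4 holds because $r=o(N)$ and $cT=o(T')$. This is again a contradiction, which proves (11).

*Step 4: conclusion.* Let $\sigma=(s-j,f)$ be the corner of the square (10) for $x=0.49$ and $x'=0.5$. It has integer size at most $r$. By (11), the posterior at $\sigma$ satisfies
$$\mathbb E[p(1-p)]=m(\sigma)\big(1-m(\sigma+(1,0))\big)\ge0.44\cdot0.45=0.198.$$
Since $p(1-p)$ is at most $0.25$ everywhere and at most $0.16$ outside $[0.2,0.8]$, that interval has posterior probability at least $1/3$.

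Let $\theta$ be the level given by Proposition 3. By (11), $\theta_{0.1}<\theta<\theta_{0.9}$. So there are adjacent points $x<x'\le x+\Delta$ of $X_\Delta$ with $\theta_x\le\theta\le\theta_{x'}$.

Write $\omega_x=\sigma+n\langle\xi\rangle$. Because $r=o(N\Delta)$, we have $n\ge N$ and $\xi=\hat\mu(\omega_x)+o(\Delta)$. The state $\tau=\sigma+N\langle\xi-3\Delta\rangle$ has size in $[N,2N]$. Its sample mean is at most $0.95$ and at least $x-5\Delta-o(\Delta)\ge x'-7\Delta$. By (d), $m(\tau)\ge\theta_{x'}\ge\theta$.

Proposition 3 now gives $m(\omega_x)>\theta\ge\theta_x$, contradicting (a). $\square$

The Laplace method follows this curve. If $R$ exceeds a sufficiently large constant multiple of $\ln T$, take $z=R/8$. By Proposition 1, the regret is at most $kR$ on $\mathcal F_c$, and it is at most
$$kR+17\,T\Delta e^{-R\Delta/16}$$
on every instance with gap $\Delta\ge1/R$.

Theorem 4 can also be read in terms of accuracy and confidence. Suppose a method satisfying its hypothesis spends, with probability at least $1-\delta$ on every instance, fewer than $cT$ trials on arms more than $\epsilon\le c/2$ from optimal. Taking $\Delta=2\epsilon$ gives $R\ge\ln(c/\delta)/(2C\epsilon)$. The cost of the finest accuracy is therefore paid even on an instance with constant gap.

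### 2.3. Comparison with Interval Estimation

**Corollary 5**

*The following statements hold for posterior-mean methods on Bernoulli instances.*

1. *Under the hypothesis of Theorem 4, the worst-case regret is $\Omega(T/R)$. Hence, as $T/k\to\infty$, worst-case regret $O(\sqrt{kT})$ forces regret $\Omega(\sqrt{kT})$ on an instance with gap $c$.*
2. *Let $K\ge1$. If every instance has regret at most $Kk/\Delta$, where $\Delta$ is its gap, then $K=\Omega((T/k)^{1/3})$. The Laplace method attains $K=8(T/k)^{1/3}$.*
3. *Fix $k$ and choose a method for each $T$. If the regret is $O(\ln T)$ on each instance in $\mathcal F_c$, then for every $\epsilon>0$ some fixed instance has regret at least $T^{1-\epsilon}$ for infinitely many $T$. Thus $O(\ln T)$ regret on every instance is impossible. In contrast, the Laplace method has regret $O(z)$ on every fixed instance whenever $z/\ln T\to\infty$.*
4. *Let $k=2$, and suppose each estimate is nondecreasing in $s$ for fixed $s+f$, including at states with $s=0$ or $f=0$. If the true means are independent and uniform on $[0,1]$, the average regret is $\Omega(T^{1/4})$.*

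*Proof.* At $\Delta=1/(CR)$, Theorem 4 gives an instance with regret $\Omega(T\Delta)$. This proves part 1.

For part 2, put $R=K/c$. If $R>T/(Ck)$, the lower bound is immediate. Otherwise the same instance gives $Kk/\Delta=\Omega(T\Delta)$, so $K^3=\Omega(T/k)$. For the upper bound, Proposition 1 and the inequality $u(1+u)e^{-u}\le1$ show that $\Delta$ times the regret is at most $2k(z+1)+4T/z^2$. Take $z=(T/k)^{1/3}$.

For part 3, the family $\mathcal F_c$ is finite, so for large $T$ we may take $R=K\ln T$ with $K$ constant. Fix $\Delta=\min\{c,\epsilon/(2CK)\}$. For each large $T$, some instance in $\mathcal F_\Delta$ has regret at least $c^2\Delta T^{1-\epsilon/2}\ge T^{1-\epsilon}$. This family is also finite, so one instance occurs infinitely often. The statement about the Laplace method follows from Proposition 1.

For part 4, couple the rewards monotonically in the means. Raising one arm's mean and lowering the other's cannot reduce the number of trials given to the first arm. Indeed, whenever the two runs have equal sample counts, the modified run chooses that arm if the original does.

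Now suppose an instance with gap $\Delta$ has regret $V$. Every instance with the same ordering of the arms, and with both means between the original two, has at least $V/\Delta$ suboptimal trials in expectation. Integrating over this triangle shows that the average regret $\bar V$ is at least $V\Delta^2/6$.

We may therefore take $R=\max\{1,3\bar V/c^2\}$. For large $T$, either $R>T/(2C)$ and $\bar V=\Omega(T)$, or Theorem 4 applies with $\Delta=1/(CR)$ and gives $\bar V=\Omega(T/R^3)$. In both cases $\bar V=\Omega(T^{1/4})$. $\square$

UCB1 has $K=O(\ln T)$ in part 2 and logarithmic regret in part 3. Integrating its bound $O(\min\{T\Delta,\ln T/\Delta\})$ gives average regret $O(\ln^2T)$ in part 4. So for two uniformly drawn means and long horizons, average-case analysis favors interval estimation over the Laplace method, however $z$ is chosen in advance. This is consistent with Strehl's experiments, where $z$ was tuned separately for each instance.

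## 3. Future Work

The constants in Theorem 4 come from an argument by contradiction, and we have not computed them. It would be useful to know the best constant in the exponent, and whether a Beta prior attains it.

The average-case exponent is also unresolved. With two uniform means, integrating Proposition 1 gives $O(z+T/z^2)$, which is $O(T^{1/3})$ for $z=T^{1/3}$. Our lower bound for general independent priors is $\Omega(T^{1/4})$.

## References

- Audibert, J.-Y. & Bubeck, S. (2009). Minimax Policies for Adversarial and Stochastic Bandits. *Conference on Learning Theory*.
- Auer, P., Cesa-Bianchi, N. & Fischer, P. (2002). Finite-time Analysis of the Multiarmed Bandit Problem. *Machine Learning*, 47, 235–256.
- Banihashem, K., Hajiaghayi, M., Shin, S. & Slivkins, A. (2023). Bandit Social Learning: Exploration under Myopic Behavior. arXiv:2302.07425.
- Bayati, M., Hamidi, N., Johari, R. & Khosravi, K. (2020). The Unreasonable Effectiveness of Greedy Algorithms in Multi-Armed Bandit with Many Arms. arXiv:2002.10121.
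- Fong, P. W. L. (1995). A Quantitative Study of Hypothesis Selection. *International Conference on Machine Learning*, 226–234.
- Garivier, A., Ménard, P. & Stoltz, G. (2019). Explore First, Exploit Next: The True Shape of Regret in Bandit Problems. *Mathematics of Operations Research*, 44, 377–399.
- Kolter, J. Z. & Ng, A. Y. (2009). Near-Bayesian Exploration in Polynomial Time. *International Conference on Machine Learning*.
- Lee, H. & Oh, M. (2025). Minimax Optimal Reinforcement Learning with Quasi-Optimism. arXiv:2503.00810.
- Simchi-Levi, D., Zheng, Z. & Zhu, F. (2022). A Simple and Optimal Policy Design for Online Learning with Safety against Heavy-tailed Risk. *Advances in Neural Information Processing Systems*.
- Strehl, A. (n.d.). Exploration and Exploitation Strategies for the k-armed Bandit Problem. Rutgers University.
- Zhou, K., Li, M. L. & Wang, K. (2026). The Greedy Advantage in Finite-Horizon Bandits. arXiv:2607.29375.
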